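# Deciding the functional equivalence of quantifier-free planning domain models: a complete criterion and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two planning domain models are functionally equivalent if, after renaming predicates, they connect the same pairs of states over every finite set of objects. Shrinah, Long and Eder proposed a criterion for this property in simple STRIPS domains. They left open complex domains and domains with unequal numbers of predicates. We show that their criterion can reject equivalent simple domains, and we replace it with one that is necessary and sufficient for all domains with quantifier-free operators. The problem is EXPSPACE-complete, and PSPACE-complete for bounded predicate arity, even for simple STRIPS domains whose operators are all primitive. We then treat unequal sets of predicates. If the atoms of one domain are derived from those of the other by given quantifier-free definitions, equivalence is Ackermann-complete for arity one and undecidable for arity two. If a domain has hidden supplementary atoms, one hidden proposition makes equivalence undecidable for arity one. In both settings we give a restriction that restores decidability at every arity.

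## 1. Introduction

A planning domain model that has been learnt, optimised or rewritten needs to be checked against the model it replaces. Shrinah, Long and Eder (2021) formalised this check as *functional equivalence* and implemented it in the tool D-VAL. The property ranges over infinitely many sets of objects, so its definition does not provide an algorithm.

Their main result, the Simple Domains Reachability Theorem, concerns *simple* domains, in which no two operators have similar effects. It states that two such domains are equivalent exactly when their primitive (irredundant) operators can be matched one to one. For other domains, called *complex*, they give only a sufficient condition. They leave as future work a conclusive test for complex domains and the comparison of domains with unequal numbers of predicates. They identify two sources of the latter situation: derived atoms and supplementary atoms.

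This paper addresses both problems. We first give a criterion that decides functional equivalence for all domains with quantifier-free operators, simple or complex. It allows negative and disjunctive preconditions, equality and conditional effects. A new criterion is needed even for simple domains: we exhibit equivalent simple domains with three and four primitive operators, which refutes the "only if" direction of the earlier theorem.

We then formalise derived and supplementary atoms and determine the complexity of all three problems. Each entry below is a completeness result, and every lower bound holds for STRIPS with positive preconditions. Problems complete for $\Pi^0_1$, the class of co-recursively enumerable problems, are undecidable.

| Relation between the predicates | Arity 0 | Arity ≤ 1 | Arity ≤ $r$, fixed $r\ge2$ | Any arity |
|---|---|---|---|---|
| Renaming, to be found | PSPACE | PSPACE | PSPACE | EXPSPACE |
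| Derived atoms, definitions given | PSPACE | Ackermann | $\Pi^0_1$ | $\Pi^0_1$ |
| Supplementary atoms, visible predicates given | PSPACE | $\Pi^0_1$ | $\Pi^0_1$ | $\Pi^0_1$ |

Finally, the restriction on quantifiers cannot be dropped. One universally quantified effect or precondition per domain makes the original problem undecidable for arity two.

### 1.1 Paper overview

Section 2 compares our results with earlier work. Sections 3 and 4 give the notation and definitions. Section 5 outlines the argument, and Section 6 states the theorems with their lemmas. Section 7 works through the counterexample, and Section 8 concludes. The proofs are in the appendices.

## 2. Related work

Shrinah et al. (2021) build on the equivalence notions of Shoeeb and McCluskey (2011). To detect macros, D-VAL grounds an operator with one object per parameter and asks a planner to reproduce its effect from the state consisting of its preconditions. Our local tests develop this idea. They range over all bindings and all states on those objects, and they are posed to the *other* domain. No matching of operators is then needed.

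Chrpa et al. (2023) decide strong equivalence, a structural notion, and compute a related edit distance. Coulter et al. (2022) test bisimulation between two planning problems, and Eyerich, Brenner and Nebel (2008) study subsumption between individual operators. In contrast, we compare reachability by arbitrary plans over all sets of objects.

Haslum and Jonsson (2000) and Ferrara, Liberatore and Schaerf (2005) study redundant actions in propositional planning, which is close to our case of arity zero. Our Turing machine encodings follow those used for plan existence by Bylander (1994) and by Erol, Nau and Subrahmanian (1995). The extra requirement here is that a reduction must behave correctly in every state, including states that encode nothing.

There is a parallel in database theory. Uniform equivalence of Datalog programs, where all predicates are visible, is decidable by testing each rule on its own variables (Sagiv, 1988). Equivalence with hidden predicates is undecidable (Shmueli, 1993). Theorem 1 is an analogue of Sagiv's test, although delete effects prevent a single test per operator from sufficing.

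Our results on unequal sets of predicates use Petri net theory. We adapt Rabin's weak computation of polynomials, as presented by Hack (1976), and the weak computation of the Ackermann function by Mayr and Meyer (1981). Inclusion of a semilinear relation in a Petri net reachability relation is known to be decidable (Leroux, 2013). We obtain the complexity bound that we need from Guttenberg, Czerwiński and Lasota (2025).

## 3. Preliminaries

A *domain* $D$ consists of finitely many types, predicates and operators. Each object has one type. Each parameter and each argument position admits a given set of types, and all formulas are well typed. The symbol $Obj$ denotes any finite set of typed objects, possibly empty. A *state* is a set of ground atoms over $Obj$. A *proposition* is a predicate of arity zero.

Unless stated otherwise, operators are *quantifier-free*. The precondition is a Boolean combination of atoms and equalities over the parameters. Each effect adds or deletes an atom over the parameters, possibly under a condition of the same form. An *action* binds the parameters to objects, not necessarily distinct. We write $\gamma(s,\pi)$ for the result of applying an action sequence $\pi$ to $s$. Each action performs its deletes before its adds.

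The *width* of a domain is the largest number of parameters of an operator. Its *arity* is the largest arity of a predicate. For $X\subseteq Obj$, the restriction $s|_X$ consists of the atoms of $s$ whose arguments all lie in $X$, including the propositions of $s$.

### 3.1 STRIPS operators

For sets of atoms $L$ and $R$, we write $L\Rightarrow R$ for the operator with preconditions $L$, delete effects $L\setminus R$ and add effects $R\setminus L$. A *STRIPS domain* has only such operators. They obey the syntactic conventions of Shrinah et al. They are also *monotone*: if $\pi$ is applicable in $s$ and $s\subseteq s'$, then $\pi$ is applicable in $s'$ and $\gamma(s,\pi)\subseteq\gamma(s',\pi)$.

Given a proposition $z$, the *reset operators* are $z\Rightarrow\emptyset$ and, for every other predicate $p$,
$$z\Rightarrow z,p(\bar x)\qquad\text{and}\qquad z,p(\bar x)\Rightarrow z.$$
They lead from any state containing $z$ to any state. The action sequence can be taken non-empty whenever there is a second proposition to toggle.

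All domains in our lower bounds have a single type.

### 3.2 Vector addition systems

A *vector addition system with states* (VASS) is a finite automaton whose edges increment a counter ($x^+$), decrement a counter ($x^-$) or do nothing. Counters start at zero and must stay non-negative. An *accepting run* leads from the initial state to the final state and ends with all counters zero.

If some counters are designated as outputs, the VASS defines a *section*. This is the set of output vectors of runs that end in the final state with all other counters zero. A set is *semilinear* if it is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_j$. By standard constructions, sections include the semilinear sets and are effectively closed under union, intersection and product.

Let $\mathrm{Ack}(0,n)=n+1$, and let $\mathrm{Ack}(j+1,n)$ be the result of applying $\mathrm{Ack}(j,\cdot)$ to $1$ a total of $n+1$ times. Completeness for the class Ackermann is under primitive recursive reductions (Schmitz, 2016). We use three published results.

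- **(V1)** Deciding whether a VASS has an accepting run is Ackermann-hard (Czerwiński & Orlikowski, 2021; Leroux, 2021).
- **(V2)** There is a primitive recursive function $\kappa$ such that a VASS of size $n$ with an accepting run has one of length at most $\mathrm{Ack}(\kappa(n),\kappa(n))$ (Leroux & Schmitz, 2019; Fu, Yang, & Zheng, 2024, Lemma 6.2).
- **(V3)** Deciding whether a given section is semilinear is in Ackermann (Guttenberg et al., 2025, Section VIII).

## 4. The definitions of functional equivalence

A *step* is a pair $(s,\gamma(s,a))$ with $a$ applicable in $s$. A *run* of a domain is a non-empty sequence of consecutive steps. The *reach set* $\Gamma(D,Obj)$ contains $(s,t)$ if some run over $Obj$ leads from $s$ to $t$. A *renaming* is a bijection of types and of predicates that respects arities and argument types.

**Definition 4.1** (Shrinah et al., 2021). Domains $D_1$ and $D_2$ are *functionally equivalent* if there is a renaming $F$ with $\Gamma(F(D_1),Obj)=\Gamma(D_2,Obj)$ for every $Obj$.

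An operator is *primitive* if one of its steps lies outside the reach set of the remaining operators. About simple domains we need only one fact: a STRIPS domain is simple if no two operators agree both on the predicates they add and on those they delete.

### 4.1 Derived atoms

Let $D_1$ and $D_2$ have the same types. A *translation* $T$ assigns to each predicate $q$ of $D_2$ a quantifier-free formula $\varphi_q(\bar x)$ over the predicates of $D_1$. It maps a state $s$ of $D_1$ to
$$T(s)=\{q(\bar c)\mid s\models\varphi_q(\bar c)\}.$$
For each $Obj$, put
$$\mathcal R_1=\{(s,T(t))\mid (s,t)\in\Gamma(D_1,Obj)\},\qquad \mathcal R_2=\{(s,u)\mid (T(s),u)\in\Gamma(D_2,Obj)\}.$$

**Definition 4.2.** $D_1$ and $D_2$ are *equivalent under $T$* if $\mathcal R_1=\mathcal R_2$ for every $Obj$.

Thus planning and then translating gives the same states as translating and then planning. If $T$ only renames predicates, this is the equality in Definition 4.1.

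We call $T$ *argument-preserving* if, for every $q$, each predicate atom in $\varphi_q(\bar x)$ contains all the variables $\bar x$. An example is $q(x,y):=p(x,y)\wedge\neg p'(y,x)$.

### 4.2 Supplementary atoms

Let $D_1$ and $D_2$ share their types and a set $V$ of *visible* predicates. Their other predicates are *supplementary*. Each $D_i$ comes with a set $Z_i$ of supplementary propositions, possibly empty. A state of $D_i$ is *at rest* if its supplementary atoms are exactly $Z_i$. Let $\Gamma_V(D_i,Obj)$ consist of the pairs $(s,t)$ of states over $V$ with $(s\cup Z_i,t\cup Z_i)\in\Gamma(D_i,Obj)$.

**Definition 4.3.** $D_1$ and $D_2$ are *equivalent on $V$* if $\Gamma_V(D_1,Obj)=\Gamma_V(D_2,Obj)$ for every $Obj$.

An *excursion* is a run that starts at rest and has no state at rest strictly between its ends. A domain is *$k$-local* if the actions of each excursion together mention at most $k$ objects.

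For example, a domain of width $w$ whose excursions have at most $\ell$ actions is $\ell w$-local. This covers reformulations that execute the pieces of an operator as one uninterrupted block, in the manner of action schema splitting (Areces et al., 2014).

## 5. The road map of validating functional equivalence

Reach sets are transitive, so two of them are equal once each contains the steps of the other domain. A step touches only the objects of its action. Equivalence must also hold when these are the only objects, so the other domain must reproduce the step without any further object. Such a plan then works over every larger set of objects. This gives a finite criterion.

Unequal sets of predicates disturb this argument in two ways. With derived atoms, one step can change unboundedly many translated atoms. Checking steps still suffices, but infinitely many of them must be checked. With supplementary atoms, a run can only be cut at its states at rest, and the pieces can be arbitrarily long. Argument preservation removes the first obstacle, and locality removes the second.

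## 6. Theorems

### 6.1 General Domains Reachability Theorem

A *local test* of a domain is a triple $(X,s,a)$. Here $a$ is an action of the domain, $X$ is the set of objects it mentions, and $s$ is a state over $X$ in which $a$ is applicable. A domain $D'$ *passes* the test if $(s,\gamma(s,a))\in\Gamma(D',X)$. Up to the names of objects, a domain has finitely many local tests.

**Theorem 1 (General Domains Reachability Theorem).** *Let $D_1$ and $D_2$ be quantifier-free domains of width at most $w$, and let $F$ be a renaming. The following are equivalent.*

1. *$\Gamma(F(D_1),Obj)=\Gamma(D_2,Obj)$ for every $Obj$.*
2. *This equality holds whenever $|Obj|\le w$.*
3. *Each of $F(D_1)$ and $D_2$ passes all local tests of the other.*

*For no $w\ge1$ can the bound in item 2 be lowered to $w-1$, even for STRIPS domains of arity one.*

**Lemma 1 (Frame Lemma).** *Suppose that the actions of $\pi$ mention only objects in $X$. Then $\pi$ is applicable in $s$ iff it is applicable in $s|_X$. In that case*
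$$\gamma(s,\pi)=\gamma(s|_X,\pi)\cup(s\setminus s|_X).$$

Both are proved in Appendix A.

### 6.2 Equivalence Complexity Theorem

**Theorem 2 (Equivalence Complexity Theorem).** *Functional equivalence of quantifier-free domains is EXPSPACE-complete. For every fixed bound on the arity, it is PSPACE-complete. The lower bounds hold for simple STRIPS domains that have only primitive operators and differ in a single operator.*

Since PSPACE $\ne$ EXPSPACE, no polynomial-time procedure with access to an NP solver decides equivalence at unrestricted arity. This remains true when there are no redundant operators to remove.

**Lemma 2 (Renaming Lemma).** *Let $D$ and $D'$ have a single type and the same predicates, and suppose $\Gamma(D,Obj)\subseteq\Gamma(D',Obj)$ for every $Obj$. Then they are functionally equivalent iff all these inclusions are equalities.*

Both are proved in Appendix B.

### 6.3 Derived Atoms Theorem

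**Theorem 3 (Derived Atoms Theorem).** *Consider quantifier-free domains $D_1,D_2$ of width at most $w$ and a given translation $T$.*

1. *If $T$ is argument-preserving, they are equivalent under $T$ iff $\mathcal R_1=\mathcal R_2$ whenever $|Obj|\le w$. This case is EXPSPACE-complete, and PSPACE-complete for bounded arity.*
2. *For arbitrary $T$, equivalence under $T$ is PSPACE-complete for arity zero and Ackermann-complete for arity at most one. It is $\Pi^0_1$-complete for every larger bound on the arity, and with no bound.*

*The Ackermann and $\Pi^0_1$ lower bounds hold for STRIPS domains and the translation that sets $f(x):=p(x)\wedge g$ and leaves all other predicates of $D_2$ unchanged.*

Define $\mathcal S_1$ and $\mathcal S_2$ like $\mathcal R_1$ and $\mathcal R_2$, using single steps instead of runs.

**Lemma 3 (Step Lemma).** *For each $Obj$, we have $\mathcal R_1=\mathcal R_2$ iff $\mathcal S_1\subseteq\mathcal R_2$ and $\mathcal S_2\subseteq\mathcal R_1$.*

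A *fuel domain* is a STRIPS domain with a single type, a proposition $start$ and a unary predicate $f$, subject to two conditions:

- neither $start$ nor $f$ occurs on a right-hand side;
- every left-hand side contains an atom whose predicate is not $f$.

Write $f(Y)=\{f(c)\mid c\in Y\}$. The domain *burns* $n$ if, for $|Obj|=n$, it has a run from $\{start\}\cup f(Obj)$ to the empty state.

**Lemma 4 (Fuel Lemma).** *From a fuel domain $N$ one can construct, in polynomial time, two STRIPS domains of the same arity as $N$ that are equivalent under $f(x):=p(x)\wedge g$ iff $N$ burns every $n\ge1$.*

**Corollary 1 (Quantified Operators Corollary).** *Functional equivalence is undecidable for domains of arity two that are STRIPS except for at most one operator with a universally quantified effect. The same holds with a universally quantified precondition instead.*

These results are proved in Appendix C.

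### 6.4 Supplementary Atoms Theorem

**Theorem 4 (Supplementary Atoms Theorem).** *Consider quantifier-free domains $D_1,D_2$ with given $V$, $Z_1$ and $Z_2$.*

1. *If both are $k$-local, they are equivalent on $V$ iff $\Gamma_V(D_1,Obj)=\Gamma_V(D_2,Obj)$ whenever $|Obj|\le k$. For $k$ given in unary, this condition and $k$-locality are decidable in exponential space, and in polynomial space for bounded arity.*
2. *Without locality, equivalence on $V$ is PSPACE-complete for arity zero. It is $\Pi^0_1$-complete for every larger bound on the arity, and with no bound.*

*Undecidability holds for STRIPS domains of arity one and width one, where $D_1$ has no supplementary predicate and $D_2$ has only one, a proposition.*

This theorem is proved in Appendix D.

## 7. Worked example

A directed triangle and a two-way path on three vertices have the same transitive closure, and neither has a redundant edge. This familiar fact carries over to STRIPS. Over propositions $p,q,r$, let
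$$D_1=\{p\Rightarrow q,\ \ q\Rightarrow r,\ \ r\Rightarrow p\},\qquad D_2=\{p\Rightarrow q,\ \ q\Rightarrow r,\ \ q\Rightarrow p,\ \ r\Rightarrow q\}.$$

Suppose that $x\Rightarrow y$ belongs to only one domain, and let $m$ be the third proposition. The other domain contains $x\Rightarrow m$ and $m\Rightarrow y$. Take any state $s$ containing $x$.

- If $m\notin s$, apply $x\Rightarrow m$ and then $m\Rightarrow y$.
- If $m\in s$, apply $m\Rightarrow y$ and then $x\Rightarrow m$.

Both plans end in $(s\setminus\{x\})\cup\{y\}$. All local tests are passed, so the domains are functionally equivalent by Theorem 1.

Both domains are simple. Every operator $x\Rightarrow y$ is primitive, because without it there is no run from $\{x\}$ to $\{y\}$. The domains therefore have three and four primitive operators. The Simple Domains Reachability Theorem of Shrinah et al. requires these numbers to be equal, so it is false as stated.

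It would not be enough to test each action only in the state formed by its preconditions. The operators $p\Rightarrow q,r$ and $q,r\Rightarrow g$ reproduce $p\Rightarrow g$ from $\{p\}$, but not from $\{p,q\}$.

## 8. Conclusions and future work

Functional equivalence of quantifier-free domains is decided by finitely many planning problems, each over the objects of a single action. This gives a conclusive verdict for complex domains and corrects the criterion for simple ones. With derived or supplementary atoms, no general algorithm exists. We have located the arity at which each of these problems becomes undecidable, and given a decidable restriction of each.

Our results are theoretical, and we report no implementation. The number of local tests can be large. A natural next step is to represent their states symbolically, so that one plan settles many tests.

## Appendix A. Proof of Theorem 1

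### A.1 Proof of Lemma 1

The precondition, effect conditions and effects of an action involve only atoms over the objects it mentions. This proves the claim for one action. Induction on the length of $\pi$ gives the rest. ∎

### A.2 Proof of Theorem 1 using Lemma 1

Item 1 implies item 2. Item 2 implies item 3, since a local test describes a step over at most $w$ objects.

Assume item 3. Take a step $(s,\gamma(s,a))$ of either domain over any $Obj$, and let $X$ be the set of objects of $a$. Then $(X,s|_X,a)$ is a local test. The other domain therefore has a non-empty action sequence $\pi$ over $X$ with $\gamma(s|_X,\pi)=\gamma(s|_X,a)$. Applying Lemma 1 to $\pi$ and to $a$ gives $\gamma(s,\pi)=\gamma(s,a)$. Replacing every step of a run in this way proves item 1.

For the last claim, let $D_2$ have the operators
$$m_i(x),m_j(x)\Rightarrow m_i(x),m_j(x),g\qquad(1\le i<j\le w).$$
Let $D_1$ have these operators and also $L\Rightarrow L,g$, where $L=\{m_1(x_1),\dots,m_w(x_w)\}$. Over fewer than $w$ objects, each instance of the extra operator identifies two parameters, so its steps are steps of $D_2$. For distinct objects $c_1,\dots,c_w$, the state $\{m_1(c_1),\dots,m_w(c_w)\}$ has a successor only in $D_1$. ∎

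## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 2

We use the counting argument from the Reach Sets Containment Theorem of Shrinah et al. A renaming permutes the states over $Obj$, so it preserves the size of a reach set. If the domains are equivalent, each inclusion is between finite sets of equal size and is thus an equality. For the converse, take the identity renaming. ∎

### B.2 The upper bounds

Let the input have size $n$ and arity $r$. Over at most $w\le n$ objects there are at most $\nu=n^{r+1}$ ground atoms. Enumerate the renamings and, for each, the local tests. A test is a reachability question on states of $\nu$ bits. By Savitch's (1970) theorem it can be decided in space polynomial in $n$ and $\nu$. Reusing this space and applying Theorem 1 gives both bounds.

### B.3 The lower bounds

It is EXPSPACE-hard to decide whether a given deterministic Turing machine accepts the blank tape, given $n\ge1$ in unary such that the head stays in cells $0,\dots,2^n-1$. We assume that the head moves at every step.

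**The machine.** Use unary predicates $zero$ and $one$, predicates $init$, $head_q$ and $sym_\sigma$ of arity $n$, and a proposition $z$. For $0\le j<n$, define the $n$-tuples
$$\alpha_j=(y_1,\dots,y_{n-j-1},u,v,\dots,v),\qquad \beta_j=(y_1,\dots,y_{n-j-1},v,u,\dots,u).$$
Over objects $\{0,1\}$ with $u=0$ and $v=1$, the instances of $(\alpha_j,\beta_j)$ are exactly the pairs of consecutive binary addresses. Take the following operators, each with $zero(u),one(v)$ added to both sides, where $\Box$ is the blank:
$$\begin{aligned}
init(\alpha_j)&\Rightarrow sym_\Box(\alpha_j),\ init(\beta_j),\\
init(v,\dots,v)&\Rightarrow sym_\Box(v,\dots,v),\ head_{q_0}(u,\dots,u),\\
head_q(\alpha_j),\ sym_\sigma(\alpha_j)&\Rightarrow sym_{\sigma'}(\alpha_j),\ head_{q'}(\beta_j),\\
head_{q_{acc}}(y_1,\dots,y_n)&\Rightarrow z.
\end{aligned}$$
The third line is included for each right move $(q,\sigma)\mapsto(q',\sigma')$. For left moves, exchange $\alpha_j$ and $\beta_j$.

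Let $M$ consist of these operators, the operator $zero(x),one(x)\Rightarrow z$, and the reset operators for the predicates above. Put $I(u,v)=\{zero(u),one(v),init(u,\dots,u)\}$.

Starting from $I(0,1)$ over $\{0,1\}$, and until $z$ appears, the only applicable actions write a blank tape and then simulate the machine. This has two consequences.

(a) If the machine does not accept, $z$ cannot be reached from $I(0,1)$ over $\{0,1\}$.

(b) If it accepts, $z$ can be reached from every state, over any $Obj$, that contains some $I(c,d)$. For $c\ne d$ this follows by monotonicity. For $c=d$, use $zero(x),one(x)\Rightarrow z$.

**The two domains.** Introduce a proposition $e$, and propositions $k_o,m_o$ for each $o\in M$. Let $K$ be the set of all $k_o$ and $m_o$. Form $\hat M$ by replacing each operator $o=(L\Rightarrow R)$ with $k_o,L\Rightarrow k_o,m_o,R$. On states containing $K$, these operators behave like those of $M$. Define $D_i=\hat M\cup\{o_i\}$, where
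$$o_1:\ K,I(u,v)\Rightarrow K,I(u,v),z,e,\qquad o_2:\ K,I(u,v),z\Rightarrow K,I(u,v),z,e.$$
In each domain, every operator adds a proposition, $m_o$ or $e$, that no other operator adds. Hence both domains are simple and all their operators are primitive.

Every step of $o_2$ is a step of $o_1$. By Lemma 2, the domains are equivalent iff $D_2$ reproduces every step of $o_1$.

If the machine does not accept, (a) shows that $D_2$ cannot reproduce the step from $K\cup I(0,1)$. Suppose it accepts, and let $s\supseteq K\cup I(c,d)$. By (b), $D_2$ leads from $s$ to a state containing $z$, without changing $K$ or $e$. The reset operators then lead to $s\cup\{z\}$, and $o_2$ leads to $s\cup\{z,e\}$. This is the result of $o_1$, which proves EXPSPACE-hardness.

For arity zero, start from the PSPACE-hard version with cells $0,\dots,n-1$. Treat $init(i)$, $head_q(i)$ and $sym_\sigma(i)$ as propositions. Replace $(\alpha_j,\beta_j)$ by the pairs $(i,i+1)$, replace the first and last addresses by $0$ and $n-1$, and include an accepting operator for each cell. Drop $zero$, $one$ and the operator that tests them on one object, and put $I=\{init(0)\}$. The same argument gives PSPACE-hardness. ∎

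## Appendix C. Proof of Theorem 3

### C.1 Proof of the lemmas

**Lemma 3.** Necessity follows from $\mathcal S_i\subseteq\mathcal R_i$. Assume the two inclusions. Translating a run of $D_1$ step by step gives $\mathcal R_1\subseteq\mathcal R_2$. Now take a run $T(s)=u_0,u_1,\dots,u_j$ of $D_2$, and put $s_0=s$. The inclusion $\mathcal S_2\subseteq\mathcal R_1$ inductively gives states $s_i$ with $T(s_i)=u_i$ and $(s_{i-1},s_i)\in\Gamma(D_1,Obj)$. Hence $(s,u_j)\in\mathcal R_1$. ∎

**Lemma 4.** Let $N^+$ extend $N$ by $start\Rightarrow\emptyset$ and by
$$start,\ q(\bar y),\ f(x)\Rightarrow start,\ q(\bar y)$$
for each predicate $q\notin\{start,f\}$. Let $s^-$ be $s$ without $start$ and without its $f$-atoms. We claim that $N$ burns every $n\ge1$ iff
$$(s,s^-)\in\Gamma(N^+,Obj)\quad\text{for every }Obj\text{ and every state }s\ni start.\tag{1}$$

Suppose $N$ burns every $n\ge1$. If $s$ has no $f$-atom or $s^-\ne\emptyset$, the added operators lead from $s$ to $s^-$. Otherwise $s=\{start\}\cup f(Y)$ with $Y\ne\emptyset$, and a run of $N$ over $Y$ does so.

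Conversely, consider a run of $N^+$ from $\{start\}\cup f(Obj)$ with $Obj\ne\emptyset$. If it begins with $start\Rightarrow\emptyset$, it stops in the non-empty state $f(Obj)$. Otherwise it begins with an action of $N$, which must require and delete $start$. No added operator is applicable afterwards. Thus a run to the empty state is a run of $N$, which proves the claim.

Put $D_2=N^+$. To form $D_1$, take each operator of $N^+$ that mentions $f$, replace $f$ by a new predicate $p$, and put a new proposition $g$ on both sides. Copy the other operators unchanged, and add $start,g\Rightarrow\emptyset$. Let $T$ be the translation $f(x):=p(x)\wedge g$.

An action of $N^+$ is applicable in $T(s)$ iff its copy is applicable in $s$, and their results correspond under $T$. The steps of the extra operator translate to exactly the pairs $(u,u^-)$ with $start\in u$. By Lemma 3, the domains are equivalent under $T$ iff (1) holds. ∎

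### C.2 Argument-preserving translations

Every translation satisfies $T(s)|_X=T(s|_X)$. Say that two states *agree outside $X$* if they agree on all atoms having an argument outside $X$. If $T$ is argument-preserving and $s,t$ agree outside $X$, then so do $T(s)$ and $T(t)$.

Assume $\mathcal R_1=\mathcal R_2$ over at most $w$ objects. We check the two inclusions of Lemma 3 over any $Obj$.

Let $(s,t)$ be a step of $D_1$ whose action has object set $X$. Some action sequence of $D_2$ over $X$ leads from $T(s)|_X$ to $T(t)|_X$. Since $T(s)$ and $T(t)$ agree outside $X$, Lemma 1 shows that it leads from $T(s)$ to $T(t)$.

Let $(T(s),u)$ be a step of $D_2$ whose action has object set $X$. Some sequence $\pi$ of $D_1$ over $X$ satisfies $T(\gamma(s|_X,\pi))=u|_X$. Put $t=\gamma(s,\pi)$. Then $T(t)|_X=u|_X$, and both $T(t)$ and $u$ agree with $T(s)$ outside $X$. Hence $T(t)=u$.

The upper bounds follow as in B.2, by enumerating pairs of states over at most $w$ objects. The lower bounds follow from B.3 with the identity translation. At arity zero every translation is argument-preserving, which also proves that case of item 2.

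### C.3 The upper bound for arity one

Consider a state $s$ of $D_1$ and a state $u$ of $D_2$ over the same objects. The *colour* of an object consists of its type, its unary predicates in $s$ and its unary predicates in $u$. The *census* of $(s,u)$ is the vector listing the truth values of the propositions in $s$ and in $u$, and the number of objects of each colour.

Pairs with the same census differ only by a renaming of objects. It is therefore enough to check the inclusions of Lemma 3 for the sets of censuses, taken over all $Obj$.

**The censuses of $\mathcal S_i$ form a semilinear set.** Fix an action of $D_i$ with object set $X$, and fix $s|_X$ so that the action is applicable (in $s$ if $i=1$, in $T(s)$ if $i=2$). Up to the names of objects, there are exponentially many such choices. Each determines the propositions of $s$ and $u$ and the colours in $X$.

Any further object may have any type and any admissible set of unary predicates in $s$. These determine its colour, independently of the other objects. Each choice thus contributes a base vector plus arbitrary multiples of certain unit vectors.

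**The censuses of $\mathcal R_i$ form a section.** We build a VASS that stores the propositions of $s$ and the current propositions of $D_i$ in its control state. It has a working counter for each triple consisting of a type, a set of unary predicates in $s$, and a current set of unary predicates of $D_i$. It runs in three phases.

1. It guesses the propositions of $s$ and creates any number of objects by incrementing working counters. The current values are those of $s$ if $i=1$, and those of $T(s)$ if $i=2$.
2. It simulates one or more actions. For each, it chooses an operator, an identification of parameters, and a triple for each distinct object, so that the precondition holds. It decrements the chosen counters once per object, then increments the counters of the updated triples and updates the propositions.
3. It transfers the working counters to output counters for the corresponding colours, and outputs the truth values of the propositions. If $i=1$, it applies $T$ to the current values while doing so.

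The translation of an object's unary atoms depends only on its own type and atoms and on the propositions, so phases 1 and 3 need only finite control. All working counters must end at zero, so the section is exactly the set of censuses of $\mathcal R_i$. The VASS has exponential size.

**Deciding the inclusions.** Let $S$ be semilinear and let $C$ be a section. The set $U=\{(a,b)\mid b\le a^2\}$ is a section, by weak multiplication (Hack, 1976), and is not semilinear. Form the section
$$Y=\big((S\cap C)\times\mathbb N^2\big)\cup(S\times U).$$
If $S\subseteq C$, then $Y=S\times\mathbb N^2$ is semilinear. Otherwise the fibre of $Y$ over a point of $S\setminus C$ is $U$, so $Y$ is not semilinear. By (V3), the inclusion can be decided in Ackermann. All the constructions take elementary time, so the same bound holds for equivalence under $T$.

### C.4 The lower bound for arity one

Any VASS whose initial state $start$ has no incoming edge yields a fuel domain of arity one. Control states become propositions and counters become unary predicates. An edge from $c$ to $c'$ becomes
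$$c,f(y)\Rightarrow c',x(y),\qquad c,x(y)\Rightarrow c',\qquad\text{or}\qquad c\Rightarrow c',$$
according as it increments $x$, decrements $x$ or does nothing. Add $c_{fin}\Rightarrow\emptyset$ for the final state. Each increment uses a different object. Hence this domain burns $n$ iff the VASS has an accepting run with exactly $n$ increments.

Define counter programs by the regular expressions
$$W_0=x^+,\qquad W_{j+1}=(x^-\,c_{j+1}^+)^*\ x^+\,c_{j+1}^+\ (c_{j+1}^-\,W_j)^*.$$
The program $W_j$ has an automaton with $O(j)$ edges. Two properties follow by induction on $j$.

- From any counter values, $W_j$ has finitely many executions, including partial ones. Indeed, the first loop of $W_{j+1}$ is bounded by $x$. The second is bounded by $c_{j+1}$, which $W_j$ does not touch.
- From $x=n$ and $c_1=\dots=c_j=0$, some execution of $W_j$ ends with $x=\mathrm{Ack}(j,n)$ and $c_1=\dots=c_j=0$. For $W_{j+1}$, exhaust both loops, which applies $W_j$ exactly $n+1$ times starting from $x=1$.

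Let $G$ be a VASS, and put $k=\kappa(|G|)$ as in (V2). Build a VASS $G'$ that chooses between two branches from a new initial state:

1. run $G$ to its final state, then run $(d^+d^-)^*$ on a new counter;
2. run any prefix of an execution of $(x^+)^kW_k$ on new counters, then decrement these counters freely.

The accepting runs of branch 2 realise every number of increments up to $\mathrm{Ack}(k,k)$, but only finitely many numbers in all.

If $G$ has an accepting run, it has one with $m\le\mathrm{Ack}(k,k)$ increments. Branch 1 then realises every $n\ge m$, so every $n$ is realised. If $G$ has none, branch 1 realises no number. Thus the fuel domain of $G'$ burns every $n\ge1$ iff $G$ has an accepting run. Lemma 4 and (V1) give Ackermann-hardness.

### C.5 Arity two and above

Equivalence is decidable for each fixed $Obj$, so the problem lies in $\Pi^0_1$.

Consider deterministic Turing machines started on a blank one-way infinite tape, whose head moves at every step and never falls off the tape. Deciding whether such a machine visits infinitely many cells is $\Pi^0_1$-hard. To reduce non-halting to it, make the machine mark a new cell after each original step.

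Let $N$ have the operators
$$\begin{aligned}
start,\ f(x)&\Rightarrow head_{q_0}(x),\ sym_\Box(x),\ last(x),\\
head_q(x),\ last(x),\ f(y)&\Rightarrow head_q(x),\ next(x,y),\ sym_\Box(y),\ last(y),\\
head_q(x),\ sym_\sigma(x),\ next(x,y)&\Rightarrow sym_{\sigma'}(x),\ head_{q'}(y),\ next(x,y).
\end{aligned}$$
The second line is included for every $q$, and the third for every right move. Left moves use $next(y,x)$ on both sides. Add an *eraser* $p(\bar x)\Rightarrow\emptyset$ for each predicate $p\notin\{start,f\}$. This is a fuel domain of arity two.

Suppose the machine visits infinitely many cells. Simulate it, appending a cell whenever the head is on the last one, until all $n$ objects are used. Then erase everything. So $N$ burns every $n\ge1$.

Suppose it visits only $c$ cells. Take a run from $\{start\}\cup f(Obj)$ and omit its erasers. By monotonicity the remaining actions are still applicable, and they delete the same $f$-atoms. They simulate the machine on a chain of objects, which are distinct because an object loses $f$ on joining the chain. A cell is appended only when the head is on the last cell. Hence at most $c+1$ of the $f$-atoms are deleted, and $N$ does not burn $c+2$.

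Lemma 4 gives $\Pi^0_1$-hardness and completes the proof of Theorem 3. ∎

### C.6 Proof of Corollary 1

Take $N$ from C.5. The proof of Lemma 2 applies equally to quantified operators.

For effects, compare $N^+$ with its extension by one operator that requires $start$ and deletes $start$ and all $f$-atoms. These domains are equivalent iff (1) holds, that is, iff the machine visits infinitely many cells.

For preconditions, let $D$ extend $N^+$ by a new proposition $z$, the reset operators, and an operator that adds $z$ when $\forall x\,\neg f(x)$ holds. Let $D'$ extend $D$ by $start\Rightarrow z$.

If the machine visits infinitely many cells, then by (1) the domain $D$ leads from any state containing $start$ to a state containing $z$, and from there to any state. So $D$ and $D'$ are equivalent.

If it visits only $c$ cells, take $\{start\}\cup f(Obj)$ with $|Obj|=c+2$. By C.1 and C.5, no run of $N^+$ from this state deletes all $f$-atoms. Hence $D$ never reaches $z$, whereas $D'$ does. ∎

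## Appendix D. Proof of Theorem 4

### D.1 Local domains

Assume that the visible reach sets agree over at most $k$ objects. A run of $D_1$ between states at rest splits into excursions between states at rest. Take one, from $s\cup Z_1$ to $t\cup Z_1$, and let $X$ be the set of objects it mentions. Then $|X|\le k$.

By Lemma 1, the states $s$ and $t$ agree outside $X$, and
$$(s|_X,t|_X)\in\Gamma_V(D_1,X)=\Gamma_V(D_2,X).$$
Lemma 1 applied to $D_2$ gives $(s,t)\in\Gamma_V(D_2,Obj)$. Concatenation proves one inclusion, and symmetry proves the other.

If a domain of width $w$ is not $k$-local, a shortest violating excursion mentions at most $k+w$ objects. Its restriction to those objects is still an excursion, because no supplementary atom involving another object is ever true. A nondeterministic search over at most $k+w$ objects therefore finds it, storing only the current state and the objects mentioned so far. The space bounds follow as in B.2.

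### D.2 Unrestricted domains

At arity zero, the steps depend on $Obj$ only through the number of objects of each type, counted up to the width. This gives membership in PSPACE, and B.3 gives hardness. At any arity, membership in $\Pi^0_1$ follows as in C.5.

By Matiyasevich's (1970) theorem, it is $\Pi^0_1$-hard to decide whether an integer polynomial $Q$ has no root in $\mathbb N^m$. Write $Q^2-1=B-A$, where $A$ and $B$ have natural coefficients. Then $Q$ has no root iff
$$A(\bar n)\le B(\bar n)\quad\text{for all }\bar n\in\mathbb N^m.\tag{2}$$

**Programs for polynomials.** Let $d$ bound the degrees of $A$ and $B$. The *labels* are unary predicates $in$, $out$ and $\ell_{i,b}$, for $1\le i\le m$ and $b\in\{0,1\}^d$. An object labelled $\ell_{i,b}$ has *class* $i$ and *bits* $b$. For now, assume that each object has at most one label, and let $n_i$ be the number of objects of class $i$.

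Each of the following commands relabels one freely chosen object:

- $emit$ changes $in$ to $out$;
- $set_{i,j}$ changes bit $j$ of an object of class $i$ from 0 to 1;
- $clear_{i,j}$ changes such a bit from 1 to 0.

For a monomial $n_{i_1}\cdots n_{i_e}$, let $E_0$ be an optional $emit$, and put
$$E_j=clear_{i_j,j}^{\,*}\ (set_{i_j,j}\ E_{j-1})^*\qquad(1\le j\le e).$$
The program $E_{j-1}$ does not touch bit $j$. So the second loop runs at most $n_{i_j}$ times, and it can run exactly that often after a full clearing. By induction, $E_e$ emits at most $n_{i_1}\cdots n_{i_e}$ objects, and it can emit any set of at most that many $in$-objects.

Write $A$ as a sum of monomials with coefficient one, allowing repetitions. Let $Prog(A)$ run their programs in turn, followed by arbitrary $set$ and $clear$ commands. Then:

(†) The possible effects of $Prog(A)$ are exactly to change bits arbitrarily and to relabel any set of at most $A(\bar n)$ objects from $in$ to $out$.

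The same holds for $Prog(B)$ with the bound $B(\bar n)$.

**The two domains.** Take finite automata for the two programs, with disjoint state sets, initial states $a_0,b_0$ and final states $a_1,b_1$. Their states, together with two new propositions $start$ and $end$, are the *control propositions*. Let $V$ consist of these, the labels and a proposition $z$.

An edge from $c$ to $c'$ gives an operator $c,\ell(x)\Rightarrow c',\ell'(x)$ for each relabelling that its command allows. An edge without a command gives $c\Rightarrow c'$. The domain $D_1$ has predicates $V$ and the following operators:

- those of the automaton for $B$, together with $start\Rightarrow b_0$ and $b_1\Rightarrow end$;
- the *fault operators* $c,c'\Rightarrow z$ for distinct control propositions, and $\ell(x),\ell'(x)\Rightarrow z$ for distinct labels;
- the reset operators for $V$.

The domain $D_2$ extends $D_1$ by one supplementary proposition $h$ and the following operators:

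- those of the automaton for $A$, each with $h$ on both sides;
- $start\Rightarrow a_0,h$ and $a_1,h\Rightarrow end$.

Put $Z_1=Z_2=\emptyset$. Both domains have arity and width one, and $\Gamma_V(D_1,Obj)\subseteq\Gamma_V(D_2,Obj)$. We show that equality holds for every $Obj$ iff (2) holds.

**The backward implication.** Assume (2), and let $(s,t)\in\Gamma_V(D_2,Obj)$. Call a state *faulty* if it contains $z$, two control propositions, or two labels on one object. If $s$ is faulty, the fault and reset operators of $D_1$ lead from $s$ to $t$.

Otherwise, consider a run of $D_2$ from $s$ to $t$. No fault or reset operator is applicable in a non-faulty state. Every other operator replaces one control proposition by one, and at most one label by another. So no state of the run is faulty.

If the run never uses $start\Rightarrow a_0,h$, then $h$ is never true, and it is a run of $D_1$. If it does use this operator, it does so first, since $start$ is never added and every step from a state containing it deletes it. The run then follows the automaton for $A$. As $h\notin t$, it eventually uses $a_1,h\Rightarrow end$, after which nothing is applicable. It is therefore a complete execution of $Prog(A)$. By (†) and (2), $Prog(B)$ can have the same effect, so $(s,t)\in\Gamma_V(D_1,Obj)$.

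**The forward implication.** Suppose $A(\bar n)>B(\bar n)$. Let $s$ consist of $start$, of $n_i$ objects of class $i$ for each $i$, and of $A(\bar n)$ further objects labelled $in$, with one label per object. By (†), $D_2$ reaches a state at rest that contains $end$ and no $in$-atom. Every run of $D_1$ from $s$ to a state containing $end$ is an execution of $Prog(B)$, which leaves an $in$-atom. Hence the domains are not equivalent on $V$. ∎

## References

Areces, C., Bustos, F., Domínguez, M. A., & Hoffmann, J. (2014). Optimizing planning domains by automatic action schema splitting. In *ICAPS*.

Bylander, T. (1994). The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69.

Chrpa, L., Dodaro, C., Maratea, M., Mochi, M., & Vallati, M. (2023). Comparing planning domain models using answer set programming. In *JELIA*.

Coulter, A., Ilie, T., Tibando, R., & Muise, C. (2022). Theory alignment via a classical encoding of regular bisimulation. In *KEPS Workshop*.

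Czerwiński, W., & Orlikowski, Ł. (2021). Reachability in vector addition systems is Ackermann-complete. In *FOCS*.

Erol, K., Nau, D. S., & Subrahmanian, V. S. (1995). Complexity, decidability and undecidability results for domain-independent planning. *Artificial Intelligence*, 76.

Eyerich, P., Brenner, M., & Nebel, B. (2008). On the complexity of planning operator subsumption. In *KR*.

Ferrara, A., Liberatore, P., & Schaerf, M. (2005). The complexity of action redundancy. In *AI\*IA*.

Fu, Y., Yang, Q., & Zheng, Y. (2024). Improved algorithm for reachability in $d$-VASS. arXiv:2404.14781.

Guttenberg, R., Czerwiński, W., & Lasota, S. (2025). Reachability and related problems in vector addition systems with nested zero tests. In *LICS*. arXiv:2502.07660.

Hack, M. (1976). The equality problem for vector addition systems is undecidable. *Theoretical Computer Science*, 2.

Haslum, P., & Jonsson, P. (2000). Planning with reduced operator sets. In *AIPS*.

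Leroux, J. (2013). Presburger vector addition systems. In *LICS*.

Leroux, J. (2021). The reachability problem for Petri nets is not primitive recursive. In *FOCS*.

Leroux, J., & Schmitz, S. (2019). Reachability in vector addition systems is primitive-recursive in fixed dimension. In *LICS*. arXiv:1903.08575.

Matiyasevich, Y. (1970). Enumerable sets are Diophantine. *Soviet Mathematics Doklady*, 11.

Mayr, E. W., & Meyer, A. R. (1981). The complexity of the finite containment problem for Petri nets. *Journal of the ACM*, 28.

Sagiv, Y. (1988). Optimizing Datalog programs. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4.

Schmitz, S. (2016). Complexity hierarchies beyond elementary. *ACM Transactions on Computation Theory*, 8.

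Shmueli, O. (1993). Equivalence of Datalog queries is undecidable. *Journal of Logic Programming*, 15.

Shoeeb, S., & McCluskey, T. L. (2011). On comparing planning domain models. In *PlanSIG*.

Shrinah, A., Long, D., & Eder, K. (2021). D-VAL: An automatic functional equivalence validation tool for planning domain models. arXiv:2104.14602.
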